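# Bounded-Range Signal Control Cannot Be Maximally Stable on All Road Networks with Finite Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

BackPressure signal control stabilizes every feasible demand from nearby measurements, provided that roads can store unlimited queues. We show that no such guarantee is possible with finite storage, in a model where vehicles turn at random, discharge at random times during green, and keep their chosen turn when blocked.

For every storage $B$ and sensing range $R$, we construct a bounded-degree network on which every policy of range $R$ gridlocks with positive probability under some arbitrarily light demand. That demand may leave some entries unused. Junctions may have individual rules, unlimited memory and the complete map, but they do not know the demand and do not relay messages. A central controller stabilizes all sufficiently light demands on the same network.

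For cyclic policies that hold traffic by a monotone rule on each lane's own and downstream queues, failure already occurs on a square grid of side $24B+12$. There it occurs under every demand that uses an entry on the perimeter.

## 1. Introduction

Signal control determines how much traffic an urban network can carry. Central optimization becomes harder as the network grows, so it is natural to ask how much can be achieved when each junction acts on what it observes nearby.

One family of decentralized schemes responds to the traffic approaching a junction, as in the self-control of Lämmer and Helbing [1]. A second compares upstream and downstream queues. It derives from the BackPressure policy of Tassiulas and Ephremides [2] and was brought to road networks in [3, 4]. Le et al. [5] showed that its stability guarantee is compatible with a fixed cycle in which every phase is served. The guarantee is called maximal stability: without being told the demand, the policy stabilizes every demand in the interior of the feasible region.

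These guarantees assume that a road can hold any number of vehicles. Le et al. attribute the gains in their simulations to the handling of spill-back, but leave link capacity to future work. Gregoire et al. [6] exhibited a deadlock of linear BackPressure under finite storage and proposed normalized pressures. Other ways of accounting for storage appear in [7, 8, 9, 10], some with stability statements in models different from ours. A 2026 review [11] still describes unlimited storage as fundamental to the proof of maximal stability.

This leaves open whether a better pressure function, a longer look-ahead or a learned rule could recover the guarantee. We show that none can, under random turning and random discharge with drivers who do not re-route.

Our first result concerns all policies in which a junction acts on the traffic history within a fixed distance $R$. For any storage $B$, a single network defeats them all. Each is unstable under some arbitrarily light demand, supported on a subset of the entries, although a central controller stabilizes that demand. The network is large and non-planar.

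Our second result concerns ordinary grids and the natural repair of the policy in [5]. The repair keeps the cyclic phases but withholds green from a lane when its own queue is too short or its downstream queues are too long. Even if this rule is tuned lane by lane, an $n\times n$ grid needs storage of order at least $n$. With less, it is unstable under every demand that uses a perimeter entry.

The closest related results come from packet networks. Giaccone, Leonardi and Shah [12] and Le, Modiano and Shroff [13] approach full throughput with finite buffers. They control the routing, and their buffers grow with the network. Toueg and Ullman [14] study deadlock prevention for routes of bounded length. Lower bounds on buffers for local forwarding in acyclic networks appear in [15, 16], where injected packets cannot be refused. Here the controller may hold vehicles outside the network indefinitely, and it must still fail.

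Our first proof borrows an idea from Burns's lower bound for leader election [17]: join quiescent pieces, and either force further activity or close a silent ring. The additional point is that junctions can inform one another only by moving vehicles. If no trip ends, finite storage limits how often they can do so.

Section 2 gives the model and the two classes of policies. Section 3 states the results, Section 4 discusses what they mean for design, and Section 5 concludes. The proofs are in the Appendices.

## 2. Traffic Signal Control with Finite Storage

### 2.1. Notation and Network Description

A network has finite sets $\mathcal J$ of junctions and $\mathcal I$ of in-roads. In-road $i$ ends at junction $j(i)$.

An in-road is either an *entry* or *internal*. An entry has unlimited storage and receives only external arrivals. An internal in-road holds at most $B\ge1$ vehicles and receives only traffic from other in-roads.

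On joining in-road $i$, a vehicle independently draws its *turn*. The turn is the internal in-road $i'$ with probability $p_{ii'}$, and otherwise it is the end of the trip. We say that $i$ *feeds* $i'$ if $p_{ii'}>0$. We assume

$$
\sum_{i'}p_{ii'}=1\ \text{ for entries},\qquad \sum_{i'}p_{ii'}<1\ \text{ for internal in-roads}.
$$

A *phase* is a set of in-roads of one junction that may have green together. Every in-road belongs to some phase. In-roads that feed a common in-road belong to the same junction and never share a phase.

The *junction graph* is the undirected graph joining $j(i)$ to $j(i')$ whenever $i$ feeds $i'$.

### 2.2. Queue Dynamics Model

Time is divided into slots, and an in-road can discharge at most one vehicle per slot. A signal cycle therefore consists of many slots. Let $Q_i(t)$ be the number of vehicles on $i$ at the start of slot $t$. The network starts empty, and in-roads are first-in first-out.

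In each slot the following occurs.

1. Each junction shows green to a subset, possibly empty, of one of its phases.
2. The first vehicle on each green in-road attempts to leave with probability $\mu\in(0,1)$, independently of everything else.
3. An attempt succeeds if the vehicle is ending its trip, or if its chosen in-road held fewer than $B$ vehicles at the start of the slot. We call a success a *release*. Otherwise the vehicle stays and keeps its turn.
4. Each entry $e$ independently receives a new vehicle with probability $a_e\in[0,1)$.

The vector $a=(a_e)$ is the *demand*.

### 2.3. Control Policies

**Policies of range $R$.** For an integer $R\ge1$, the *view* of junction $j$ consists of all in-roads whose junction is within distance $R$ of $j$. A policy has *range $R$* if each junction chooses its signals as a function of

- the time;
- a private random seed, independent of those of the other junctions;
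- the complete past traffic in its view, including the turns that vehicles have drawn.

These functions may differ between junctions. They may depend on the whole network and on $B$, $p$ and $\mu$, but not on $a$.

The policy of [5], with exact queue measurements, has range $1$. The class also contains rules based on delays, timers, estimates or learning, provided that they use traffic observations from a bounded distance.

**Gated cyclic policies.** A *gate* for in-road $i$ is a function of $Q_i$ and of the queue lengths of the in-roads that $i$ feeds. Its value is *open* or *shut*, and it is shut when $Q_i=0$. An open gate stays open if $Q_i$ increases or a downstream queue decreases. Each in-road may have a different gate. One example opens a nonempty in-road when

$$
f_i(Q_i)>\sum_{i'}p_{ii'}f_{i'}(Q_{i'}),
$$

for arbitrary nondecreasing pressure functions $f_i$.

A policy is *gated cyclic*, with a cycle of $T$ slots, if it satisfies two conditions. It shows green only to in-roads whose gates are open. It also gives at least one green slot to each in-road whose gate stays open throughout a cycle. The green splits are otherwise arbitrary and may be computed centrally.

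The policy of [5], with at least one slot per phase, is the case in which every nonempty in-road is open.

## 3. Mathematical Results – Instability of Decentralized Control

### 3.1. Stability Region and Queueing Stability

Write $Q^\Sigma(t)=\sum_iQ_i(t)$. A policy is *stable* under demand $a$ if

$$
\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\mathbb E\,Q^\Sigma(t)<\infty .
$$

The *stability region* $\mathcal A_B$ is the interior, relative to the nonnegative orthant, of the set of demands that some policy stabilizes. A policy is *maximally stable* if it is stable throughout $\mathcal A_B$. Policies are thus compared with what is achievable with the same finite storage.

If an entry with $a_e>0$ has positive probability of releasing only finitely many vehicles, then its mean queue grows linearly and the policy is unstable.

### 3.2. Main Theoretical Results

We first record that light demands are always feasible. A simple local rule handles them when storage is as large as the network.

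**Proposition 1.** *Consider any network with $N$ internal in-roads.*

*(a) For every $B\ge1$, a central policy stabilizes all sufficiently small demands. Hence these demands belong to $\mathcal A_B$.*

*(b) If $B\ge N$, a gated cyclic policy of range $1$ stabilizes all sufficiently small demands.*

Our main result shows that no fixed storage can replace $N$ in (b), whatever the range.

**Theorem 1.** *There is an absolute constant $c$ such that, for all integers $B,R\ge1$, there is a network with at most $2^{cB^2R^4}$ in-roads and the following properties.*

*(a) Each junction has at most two in-roads, and each in-road feeds at most two others.*

*(b) Fix any $\mu\in(0,1)$ and any positive turning fractions on its links that satisfy Section 2.1. For every policy of range $R$, there is a nonempty set $E$ of entries such that, under every demand that is positive exactly on $E$, with positive probability all vehicles stop moving forever.*

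*In particular, no policy of range $R$ is maximally stable on this network.*

Consequently, for policies of range $R$ to be maximally stable on all such bounded-degree networks with at most $N$ in-roads, it is necessary that $BR^2=\Omega(\sqrt{\log N})$.

For the second result, the *$n\times n$ grid* has a street in each direction between adjacent junctions. Each street has one internal in-road, called a *lane*, for each available continuation: left, straight or right. A lane feeds all lanes of the street it leads to. There may be any collection of entries, each feeding all lanes of one street.

**Theorem 2.** *Let $n\ge24B+12$. On the $n\times n$ grid, consider any gated cyclic policy and any demand that is positive at an entry $e$ feeding a street along the perimeter. With positive probability, $e$ releases only finitely many vehicles. The policy is therefore unstable.*

In Theorem 2 the gates may even be chosen with knowledge of the demand.

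## 4. Implications for Design

A finite-storage stability theorem for all networks must depart from at least one hypothesis of Theorem 1. It could let storage or sensing range grow with the network, let junctions relay messages, or supply information about the demand. It could also change the traffic model, for example by bounding trip lengths, making discharge deterministic or letting blocked drivers re-route. Changing the pressure function alone cannot suffice.

The theorems concern long-run guarantees. The turning fractions may make the average trip very short, but the proofs use unlikely sequences of long trips and delayed departures. We do not show that gridlock occurs quickly, and we have not optimized the network sizes. The results are therefore consistent with good performance in simulations of limited duration.

## 5. Conclusion

With random turning, random discharge and no re-routing, the maximal stability of BackPressure cannot be extended to all finite-storage networks by policies of bounded range. Cyclic policies with monotone gates fail on square grids unless storage grows at least linearly with the side length.

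Three questions remain open. The first is the exact storage requirement for each class. The second is whether Theorem 1 holds on planar grids. The third is what bounded-range policies can guarantee when every entry is known to have positive demand.

## Appendix A. Proof of Proposition 1

It suffices to find $\tau\ge1$ and $\beta>0$ such that, from any reachable state, each nonempty entry has probability at least $\beta$ of releasing a vehicle within $\tau$ slots. Indeed, if $a_e\tau\le\beta/2$, then

$$
\mathbb E\big[Q_e(t+\tau)^2-Q_e(t)^2\mid\text{past}\big]\le-\beta Q_e(t)+\tau^2 ,
$$

and summing over time proves stability.

**(a)** Admit one vehicle at a time, taking the nonempty entries in rotation, and give it green until its trip ends. Each vehicle has probability bounded away from zero of finishing within a fixed number of slots. This gives $\tau$ and $\beta$.

**(b)** Use a fixed cycle through all phases. Open a nonempty internal in-road when its queue is at least as long as each queue it feeds. Open a nonempty entry when all in-roads it feeds are empty.

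First ignore the storage limit. Let $S_k$ be the sum of the $k$ longest internal queues. We claim that always

$$
S_k\le b_k:=N+(N-1)+\dots+(N-k+1),\qquad 1\le k\le N .
$$

Admission to an empty in-road preserves the claim, since $b_{k-1}+1\le b_k$. Neither the end of a trip nor a transfer to a strictly shorter queue increases any $S_k$.

A transfer between equal queues can increase $S_k$, by one, only if the $k$th and $(k+1)$th longest queues are equal. In that case $S_k<b_k$ beforehand. Otherwise the $k$th would be at least $N-k+1$ and the $(k+1)$th at most $N-k$.

In one slot, each in-road sends and receives at most one vehicle. The simultaneous moves therefore form disjoint paths and circuits, along which internal queue lengths are nonincreasing. A path starting at an entry has only one step. Circuits change no queue length, and the net effect of each path is one of the operations just considered. The claim follows.

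No queue therefore exceeds $N\le B$, and no attempt is ever blocked. A longest nonempty internal queue is always open. With probability bounded away from zero, the following happens within a bounded time: the entries make no attempts, all newly drawn turns end their trips, the internal in-roads empty, and the chosen entry then releases a vehicle. ∎

## Appendix B. Proof of the Main Instability Result

### B.1. The network

Put

$$
h=R+1,\qquad C=4h(h+1)B,\qquad s_*=8C+1 .
$$

Let $W$ be the least power of two with $W\ge8s_*^2$, and let $M=(2^{s_*}W)^{s_*}$.

The network has $M$ *modules*. Each consists of the following in-roads.

- An entry $r_0$ and a *trunk* $r_1,\dots,r_W$, where $r_{k-1}$ feeds $r_k$. We call $r_W$ the *outlet*.
- $W$ *necks*. Each is a chain $u_1\to\dots\to u_{2h}$, and the last in-road of the $k$th neck feeds $r_k$.
- For each neck, a *collector*. This is a complete binary tree with $M$ leaves, directed towards its root, which feeds $u_1$.
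- A *distributor*. This is a complete binary tree with $MW$ leaves, directed away from its root, which is fed by the outlet.

For each module and each neck in the network, a chain of $h$ in-roads leads from a leaf of the module's distributor to a leaf of the neck's collector. We call this chain a *connector*. Each leaf is used exactly once. Traffic thus passes through

$$
\text{trunk}\to\text{distributor}\to\text{connector}\to\text{collector}\to\text{neck}\to\text{trunk}.
$$

Two in-roads that feed the same in-road share a junction. Every other in-road has its own junction, and all phases are single in-roads. This gives Theorem 1(a).

Since $s_*\ge193$, we have $\log_2W\le s_*$ and $\log_2M\le2s_*^2$. The number of in-roads is $O(hM^2W)=2^{O(B^2R^4)}$. The direct route from an outlet to any neck has

$$
\log_2(MW)+\log_2M+h+2\le W \tag{1}
$$

intermediate in-roads.

Fix a policy of range $R$ for the rest of this appendix.

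### B.2. Records and locality

The *record* of an in-road over finitely many slots lists when vehicles joined and left it, and the turns they drew. A record of the network is a family of such records whose departures and internal arrivals match. We consider only records with at most one external arrival per entry per slot, and with turns of positive probability.

A record is *possible* if it has positive probability when all $a_e$ lie in $(0,1)$. Because the policy does not depend on $a$, neither does this notion. Under a demand that is positive exactly on $E$, the records of positive probability are precisely the possible records with external arrivals only in $E$.

A *trap* consists of a nonempty set $E$ of entries and a possible record with external arrivals only in $E$, such that no possible extension with external arrivals only in $E$ contains another release. To prove Theorem 1(b), it suffices to find a trap.

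**Lemma 1.**

*(a) A record $\omega$ is possible if, for each junction $j$ that releases a vehicle in $\omega$, some possible record agrees with $\omega$ on the view of $j$ up to and including the slot of $j$'s last release.*

*(b) A possible record remains possible if releases in its last slot are cancelled, or if turns drawn in that slot are changed.*

*Proof.* Present junction $j$, in each slot, with the past of its view as given by $\omega$. Let $F_j$ be the event that it then makes exactly the releases listed in $\omega$. Its view includes its own in-roads and those they feed, so $F_j$ depends only on its seed and its discharge trials.

By induction on slots, the process follows $\omega$ exactly when the external arrivals and turns are those of $\omega$ and every $F_j$ occurs. These events are independent. Hence $\omega$ is possible if and only if every $F_j$ has positive probability.

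This probability depends only on the releases of $j$ and on the record of its view before the last slot. Since $\mu<1$, it remains positive when slots in which $j$ releases nothing are appended, whatever $j$ sees in them. It also remains positive when releases in the last slot are cancelled. Both statements follow. ∎

In particular, a possible record can be padded with slots in which nothing happens.

The *midpoint* of a neck is the edge between $j(u_h)$ and $j(u_{h+1})$.

**Lemma 2.** *Delete from the junction graph the junctions of some connectors and the midpoints of some necks. A remaining junction sees only*

- *in-roads of its own component;*
- *in-roads of deleted connectors;*
- *the in-roads $u_2,\dots,u_{2h-1}$ of necks whose deleted midpoint borders its component.*

*Proof.* A path of length at most $R=h-1$ cannot traverse a whole connector. If such a path crosses a midpoint, it lies within $j(u_2),\dots,j(u_{2h-1})$. Each of these junctions has only one in-road. ∎

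### B.3. Assemblies

Take a set of modules and choose one as its *root*. Give every other module a *target*, which is a neck of a module in the set, so that following targets always leads to the root.

Outside the distributors, each in-road feeds exactly one other. The targets therefore determine a *main line* from each entry of the set to the root's outlet.

A *run* is a possible record in which

- external arrivals occur only at the entries of these modules;
- every turn follows the main line, and no turn ends a trip;
- the root's outlet releases nothing.

A vehicle on the root's outlet has the first distributor in-road as its turn. Connectors that do not lead to targets are empty throughout a run.

An *assembly* consists of such a set of modules, its targets, a run, and a set of *marked* modules. The root is marked, and the target of any marked module lies in a marked module.

The *width* $\nu$ of an assembly is the number of necks in its marked modules. Such a neck is *free* if it is not the target of a marked module. There are at least $\nu(1-1/W)$ free necks.

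The *credit* of an assembly counts the releases from in-roads of necks of marked modules, made by vehicles that have not previously visited another such neck. Every release from a free neck counts. This is because, after leaving a marked module, a vehicle visits only necks that are targets of marked modules.

**Lemma 3.** *An assembly of width $\nu$ has credit at most $C\nu$.*

*Proof.* Each vehicle contributes at most $2h$ to the credit. A vehicle that contributes has not left the network. It is in a neck or trunk of a marked module, or between such a module's outlet and its target.

By (1), these locations comprise at most $(2h+2)W$ in-roads per marked module. They hold at most $(2h+2)B\nu$ vehicles in total. The credit is therefore at most $2h(2h+2)B\nu=C\nu$. ∎

Assemblies on disjoint sets of modules can be run together. Pad their runs to a common length $t_0$ and superpose them. By Lemma 2, with the empty connectors deleted, no releasing junction sees another assembly's traffic. The superposition is then possible by Lemma 1(a).

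Let $G$ and $G'$ be two such assemblies, and let $y$ be a free neck of $G'$. Give the root of $G$ the target $y$, so that the root of $G'$ becomes the root of the union. An in-road on a main line is *above $y$* if its onward main line crosses the midpoint of $y$.

A *trial of $G$ at $y$* is a run of this union that extends the superposition, and in which all external arrivals and releases after $t_0$ occur above $y$. We say that $G$ *opens* $y$ if some trial contains a release from the neck $y$ after $t_0$.

The number of releases in a trial is bounded. Every vehicle that has left an entry occupies internal storage, and each follows a finite main line.

If $G$ does not open $y$, fix a trial with the greatest number of releases. Let $D(G,y)$ be the set of free necks of $G$ from which there is a release after $t_0$ in this trial.

**Lemma 4.** *Let $G$ and $G'$ be disjoint assemblies of the same width $\nu$, with runs of the same length. Suppose that*

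*(i) each opens fewer than $\nu/4$ free necks of the other;*

*(ii) all the sets $D(G,y)$ and $D(G',x)$, for unopened free necks $y$ of $G'$ and $x$ of $G$, have fewer than $\nu/4$ elements.*

*Then there is a trap.*

*Proof.* Let $X$ be the set of free necks of $G$ not opened by $G'$. Let $Y$ be the set of free necks of $G'$ not opened by $G$. By (i), both have more than $\nu/2$ elements.

By (ii), fewer than $(|X|+|Y|)\nu/4<|X||Y|$ pairs $(x,y)\in X\times Y$ satisfy $x\in D(G,y)$ or $y\in D(G',x)$. Choose a pair satisfying neither.

Let $\omega_y$ be the fixed trial of $G$ at $y$, and let $\omega_x$ be the fixed trial of $G'$ at $x$. Pad them to equal length. Neither trial has a release from neck $x$ or neck $y$ after $t_0$. The records of the in-roads $u_2,\dots,u_{2h}$ of these two necks are therefore the same in both trials.

*Closing the circuit.* Give the root of $G$ the target $y$ and the root of $G'$ the target $x$. All main lines now lead into one circuit, which passes through both necks.

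Delete the connectors that do not lead to targets, and delete the midpoints of $x$ and $y$. What remains of the two assemblies and their connectors has two components. Let $Z_y$ be the one that drains to the midpoint of $y$, and let $Z_x$ be the other.

Define a record $\omega$ by using $\omega_y$ on $Z_y$, using $\omega_x$ on $Z_x$, and leaving all other in-roads empty. Departures and arrivals match. The trials agree up to $t_0$, and afterwards no vehicle crosses either midpoint.

By Lemma 2, a junction of $Z_y$ has the same view in $\omega$ as in $\omega_y$. The same holds for $Z_x$ and $\omega_x$. Thus $\omega$ is possible by Lemma 1(a).

*No further release.* Let $E$ be the set of entries of $G$ and $G'$. Suppose that a possible extension of $\omega$, with external arrivals only in $E$, contains another release. Stop it at the first slot with such a release.

By Lemma 1(b), we may assume that this slot has just one release, and that the released vehicle's new turn follows the main line. Its old turn already did, as did the turn of every vehicle present. By symmetry, suppose that the release occurs at a junction $j$ of $Z_y$.

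Extend $\omega_y$ by the same external arrivals at the entries of $Z_y$, and by this one release. By Lemma 2, junction $j$ sees exactly what it saw in the extension of $\omega$. Every other junction makes its last release within $\omega_y$. The extended record is therefore possible by Lemma 1(a).

All the added activity is above $y$. We have obtained a trial of $G$ at $y$ with more releases than $\omega_y$, a contradiction. ∎

Define $m_0=1$ and $m_{s+1}=(s+1)2^sW\,m_s$.

**Lemma 5.** *Suppose that there is no trap, and let $0\le s\le s_*$. Every set of $m_s$ modules contains an assembly of width $\nu=2^kW$, for some $0\le k\le s$, whose credit is at least $s\nu/8$.*

*Proof.* For $s=0$, take one marked module with an empty run.

For the inductive step, divide $m_{s+1}$ modules into $(s+1)2^sW$ groups of size $m_s$, and find an assembly in each. At least $2^sW$ of these have the same width $\nu\le2^sW$. Keep $\nu$ of them and pad their runs to a common length $t_0$. For every pair, a hypothesis of Lemma 4 fails.

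*Case 1: (ii) fails for some pair.* Say that $|D(G,y)|\ge\nu/4$ for a free neck $y$ of $G'$. Give the root of $G$ the target $y$, use the fixed trial as the run, and keep the marks of both assemblies.

This is an assembly of width $2\nu$. All old credit is retained. The necks in $D(G,y)$ remain free, and each adds at least one. The credit is therefore at least

$$
2\cdot\frac{s\nu}{8}+\frac\nu4=\frac{(s+1)\,2\nu}{8}.
$$

*Case 2: (i) fails for every pair.* In each pair, one member opens at least $\nu/4$ free necks of the other. By averaging, for some assembly $G'$ there are at least $(\nu-1)/2\ge\nu/4$ others, each of which opens at least $\nu/4$ of its free necks.

We can therefore choose, greedily, distinct assemblies $G_1,\dots,G_{\nu/4}$ and distinct free necks $y_1,\dots,y_{\nu/4}$ of $G'$ such that $G_l$ opens $y_l$. Give the root of $G_l$ the target $y_l$, and choose a trial that witnesses the opening.

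No free neck of $G'$ lies above another. The regions above the $y_l$ are therefore disjoint. Perform all the chosen trials simultaneously, padding them to equal length.

Delete the connectors that do not lead to targets, and delete the midpoints of the $y_l$. By Lemma 2, a junction in the component above $y_l$ sees exactly what it saw in the $l$th trial. No junction outside these components releases after $t_0$. The combined record is thus possible by Lemma 1(a).

Keep only the marks of $G'$. The resulting assembly has width $\nu$ and credit at least $s\nu/8+\nu/4\ge(s+1)\nu/8$. ∎

### B.4. Proof of Theorem 1

Since $s+1\le2^s$ for integers $s\ge0$,

$$
m_{s_*}\le\prod_{s=0}^{s_*-1}4^sW\le(2^{s_*}W)^{s_*}=M .
$$

If there were no trap, Lemma 5 would give an assembly of some width $\nu$ with credit at least $s_*\nu/8>C\nu$. This contradicts Lemma 3. A trap therefore exists, which proves (b).

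By Proposition 1(a), all sufficiently small demands that are positive exactly on $E$ lie in $\mathcal A_B$. The policy is unstable under each of them. ∎

## Appendix C. Proof of Theorem 2

### C.1. Floors and levels

Call a vector of queue lengths *reachable* if it can be obtained from the empty network by finitely many steps of the following kinds:

- an external arrival at $e$;
- a release through an open gate into a lane that the in-road feeds and that is not full;
- a release from a lane with an open gate that ends the trip.

Every such sequence occurs with positive probability, jointly with any prescribed admissible turns for the vehicles that remain. To see this, prescribe each vehicle's turn according to what the sequence later requires of it. Before each release, let no arrivals or attempts occur until the relevant in-road receives green. The cyclic property ensures that it does.

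A *floor* is a vector $\phi$ of lane queue lengths at which every lane's gate is shut. **Once the lane queues satisfy $Q\ge\phi$, they do so forever.** Indeed, a lane loses at most one vehicle per slot, and monotonicity keeps its gate shut when $Q_i=\phi_i$.

From any reachable state, we can end trips through open gates until a floor is reached. Hence every floor below a reachable state is also below a reachable floor.

The zero vector is a reachable floor. Fix a reachable floor $\phi$ with the largest total. Then

$$
\text{no floor with a larger total than }\phi\text{ lies below a reachable state.} \tag{2}
$$

It suffices to reach a state after which either $e$ or some lane never releases again. Suppose that an in-road releases infinitely often. Almost surely it sends infinitely many vehicles to each lane it feeds. By finite storage, those lanes also release infinitely often. Every lane of the grid can be reached from $e$, so a permanently stopped lane implies, almost surely, that $e$ releases only finitely often.

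If some $\phi_i=B$, that lane never releases again. If the gate of $e$ is shut against $\phi$ for every entry queue length, then $e$ never releases again. We may therefore assume that all $\phi_i<B$. We may also choose $q$, at least the current entry queue length, such that the gate of $e$ is open at $Q_e=q$ against $\phi$.

Suppose that $i$ feeds $i'$. Let $F_{ii'}(v)$ be the least $w\in\{\phi_{i'},\dots,B\}$ such that either $w=B$, or the gate of $i$ is shut when $Q_i=v$, $Q_{i'}=w$ and all other lanes are at $\phi$. This function is nondecreasing in $v$. For a lane $i$, it satisfies $F_{ii'}(\phi_i)=\phi_{i'}$.

A *route* is a sequence $e=i_0,i_1,\dots,i_k$ in which each in-road feeds the next and no street is used twice. Its *levels* are

$$
\ell_0=q,\qquad \ell_{r+1}=F_{i_ri_{r+1}}(\ell_r).
$$

**Lemma 6.** *For any route, the state with $Q_{i_r}=\ell_r$ along the route and all other lanes at $\phi$ is reachable. Moreover, $\ell_r>\phi_{i_r}$ for $r\ge1$.*

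*Proof.* We use induction on $k$. The case $k=0$ requires only external arrivals. Suppose that the statement holds through $i_k$.

We first show that $\ell_{k+1}>\phi_{i_{k+1}}$. For $k=0$ this follows from the choice of $q$. For $k\ge1$, equality would mean that the gate of $i_k$ is shut at level $\ell_k$ against $\phi$. Raising that one coordinate of $\phi$ to $\ell_k$ would then give a larger floor below a reachable state, contrary to (2).

Now fill $i_{k+1}$ one vehicle at a time. While its queue is below $\ell_{k+1}$, the gate of $i_k$ is open at level $\ell_k$. After each release, restore the earlier levels by releasing one vehicle from each of $i_{k-1},\dots,i_0$, in that order, and then adding an arrival at $e$.

These releases are allowed because the gate of $i_{r-1}$ is open at levels $(\ell_{r-1},\ell_r-1)$. The other lanes it feeds remain at $\phi$, since the route uses no street twice. ∎

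### C.2. A circuit on which the level does not rise

**Lemma 7.** *There is a route $i_0,\dots,i_k$ and an index $1\le r<k$ such that $i_k$ feeds $i_r$ and $F_{i_ki_r}(\ell_k)\le\ell_r$.*

*Proof.* Put $m=8B+3$. Since $n\ge3m+3$, we can choose coordinates so that the rectangle $[-m,m]\times[-m,2m]$ lies strictly inside the perimeter.

For $b=1,\dots,m$, let *hub $b$* be the straight-ahead lane of the street from $(-b,b)$ to $(-b+1,b)$. Between distinct hubs $b$ and $d$ we define two *legs*. Both first go east along row $b$ to $(d,b)$. They then continue as follows.

- The *northern leg* goes north to $(d,m+d)$, west to $(-d,m+d)$ and south to $(-d,d)$.
- The *southern leg* goes south to $(d,-d)$, west to $(-d,-d)$ and north to $(-d,d)$.

Both finally turn east into hub $d$.

An eastbound street of a leg identifies its starting hub. Any other street of a leg identifies its destination hub and whether it is northern or southern.

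There is a route from $e$ along the perimeter to the western end of row $1$, and then east to hub $1$. Before that hub, it uses no street of any leg. An *itinerary* is this route followed by legs through distinct hubs. It uses no street twice.

For $b\ge2$ and $s\ge2$, let $H_b(s)$ be the greatest level at hub $b$ over all itineraries that end there and contain at most $s$ hubs. These integers are nondecreasing in $s$ and lie in $[0,B]$.

Among the $2B+1$ values $s=2,\dots,2B+2$, there is one for which fewer than half of these $8B+2$ hubs have $H_b(s+1)>H_b(s)$. Otherwise the sum of the $H_b$ would increase by more than $(8B+2)B$. Fix this $s$, and choose $4B+2$ hubs satisfying

$$
H_b(s+1)=H_b(s). \tag{3}
$$

For each chosen hub $b$, take an itinerary $\pi_b$ attaining $H_b(s)$. It contains at most $2B$ hubs other than $1$ and $b$. Since

$$
\binom{4B+2}{2}>2B(4B+2),
$$

there are two chosen hubs $b$ and $d$ such that $\pi_b$ avoids $d$ and $\pi_d$ avoids $b$.

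Follow $\pi_b$, and then a leg from $b$ to $d$. Return towards $b$ by the northern leg if $\pi_b$ arrived by a southern leg, and by the southern leg otherwise. Stop at the last lane before hub $b$. This sequence uses no street twice, so it is a route.

Its level at hub $b$ is $H_b(s)$. By (3), its level at hub $d$ is at most $H_d(s+1)=H_d(s)$.

By monotonicity, the level that its last lane would produce at hub $b$ is at most the level produced by $\pi_d$ followed by the same return leg. The latter is an itinerary with at most $s+1$ hubs. Its final level is therefore at most $H_b(s+1)=H_b(s)$, as required. ∎

### C.3. Completion of the proof

Take the route of Lemma 7, and fill it to its levels using Lemma 6. Its lanes $i_r,\dots,i_k$ form a circuit. Let $\psi$ equal these levels on the circuit and equal $\phi$ elsewhere. Then $\psi$ lies below the reached state and has a larger total than $\phi$.

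At $\psi$, every lane off the circuit has a shut gate. By the definition of the levels and by Lemma 7, each lane on the circuit has either a shut gate or a full successor on the circuit. If no circuit lane were full, $\psi$ would be a floor, contrary to (2). Some circuit lane is therefore full.

Prescribe the next circuit lane as the turn of the first vehicle on each circuit lane. This still has positive probability. We claim that $Q\ge\psi$ from then on.

Argue by induction on slots. A lane whose gate is shut at $\psi$ cannot fall below its coordinate of $\psi$, by monotonicity. Every remaining lane has a first vehicle that is blocked by a successor holding $B$ vehicles, so it releases nothing. This proves the claim.

A full circuit lane thus stays at $B$ forever. Either its gate is permanently shut, or its first vehicle is permanently blocked. It never releases again, and the theorem follows from Section C.1. ∎
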